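# A Square-Root Law for Prediction with Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse expansions of a unit-norm kernel machine need order $1/\epsilon^2$ kernel evaluations per test point to reach error $\epsilon$ in the worst case. Nyström approximation uses about $d_{\rm eff}(\lambda)$ evaluations, the effective dimension, to reach mean squared error $\lambda$. Hsieh, Si and Dhillon observed that fewer suffice in practice if the kernel values are combined nonlinearly and the landmark points are chosen using the trained model. In this paper, we show that these two ideas together save a square root. First, for every radial kernel that is positive definite in all dimensions, $O(1/\epsilon)$ fixed landmark points suffice. Second, for every model and every test distribution, $O(1+\sqrt{d_{\rm eff}(\lambda)})$ landmark points suffice. The bounds contain no logarithms and do not depend on the input dimension, the radius of the data, or the kernel. Finally, we prove matching lower bounds for arbitrary adaptive predictors, and show that either idea alone still requires order $1/\epsilon^2$ evaluations.

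## 1 Introduction

A trained kernel SVM or kernel ridge regression model is a function $f$ in a reproducing kernel Hilbert space (RKHS). Evaluating it at a test point $x$ takes one kernel evaluation per support vector. Fast prediction methods therefore replace the support vectors by a few landmark points $u_1,\dots,u_q$ and output a linear combination of the values $K(x,u_j)$. The theory of these linear predictors is well developed: their size is governed by $\|f\|^2/\epsilon^2$, and more finely by the effective dimension [3, 6, 22].

Hsieh, Si and Dhillon [13] asked whether the accuracy of many landmark points can be obtained at the price of a few. Their method, DC-Pred++, computes nonlinear functions of the kernel values ("pseudo landmark points"), selects landmark points using the model, and routes each test point to a cluster. Their analysis does not show that this improves the order of the number of kernel evaluations.

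We determine the optimal order, with the following results:

1. **Worst case.** With $7m+1$ landmark points and $m^2$ pseudo landmark features, the error is $O(\|f\|/m)$. The pseudo landmark features cost $O(m^2\log m)$ operations in total, independently of the input dimension (Theorem 1).
2. **Square-root law.** Our main result is that, for any subspace $V$ of the RKHS of dimension $m^2$, there are $O(m)$ landmark points whose error at $x$ is essentially $O(\|f\|\operatorname{dist}(K(\cdot,x),V)/m)$ (Theorem 2). Consequently, the effective dimension can be replaced by its square root (Corollary 1).
3. **Optimality.** No predictor improves these orders, even with adaptive landmark points. Nonlinearity and knowledge of the model are both necessary (Theorem 3).

Section 2 discusses related work and Section 3 gives the background. Section 4 constructs the pseudo landmark features, Section 5 places them in a divide-and-conquer framework, and Section 6 presents the lower bounds. The proofs are in the Appendix.

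## 2 Related Work

Earlier work on prediction cost falls into three groups.

**Sparse Expansions and Nyström Approximation.** Maurey's sampling argument gives error $O(q^{-1/2})$ with $q$ terms [20], and the same rate underlies random features [21]. Cotter, Shalev-Shwartz and Srebro [6] approximate an SVM of margin $\gamma$ with $O(\gamma^{-2})$ support vectors and show that this sparsity is optimal. Leverage score sampling uses $d_{\rm eff}(\lambda)$ landmark points or features, up to logarithms [3, 19, 22]. To our knowledge, these are the best previous dimension-free orders. Our bounds are their square roots.

**Fast Transforms.** Structured matrices reduce the time per feature [1, 16, 24]. Recently, Mahabadi, Silwal and Wagner [17] obtained additive error $\epsilon$ for radial kernel values in time $\tilde O(d+\epsilon^{-2})$. These methods compute many projections of $x$ quickly. We reduce the number of measurements of $x$, and do not claim a smaller arithmetic cost than fast transforms.

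**Kernel Query Complexity.** The number of kernel evaluations needed for training is studied in [5, 9]. For prediction, [11] gives tight bounds in a quantum oracle model, in terms of the $\ell_1$ norm of the coefficients.

Our proofs borrow several ideas. Treating a subspace exactly and sketching the rest is the source of the quadratic gain of Hutch++ in trace estimation [18]. We select the subspace by an energy increment, as in weak regularity [10]. Section 5 uses maximal volume selection [12], an exponential reweighting related to [4, 8], and a variable-scale version of the nearest neighbor argument of Indyk and Naor [14]. The fast sampling step adapts Toeplitz Monte Carlo [7].

## 3 Background

**Kernel Machines.** We consider kernels on $\mathbb R^d$ of the form
$$K(x,x')=\int_{[0,\infty)} e^{-t|x-x'|^2/2}\,\nu(dt),$$
where $\nu$ is a probability measure not concentrated at $0$. By Schoenberg's theorem [23], these are all the nonconstant, continuous, normalized radial kernels that are positive definite in every dimension. They include the Gaussian, Laplace, Matérn and Cauchy kernels. Let $H$ be the RKHS and $K_x=K(\cdot,x)$.

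For a distribution $P$, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathbb E_{x\sim P}K_x\otimes K_x$, and put
$$d_{\rm eff}(\lambda)=\sum_j\frac{\mu_j}{\mu_j+\lambda}\le\frac1\lambda .$$
The symbols $C$, $\lesssim$ and $O(\cdot)$ involve only absolute constants.

**Prediction with Landmark Points.** A predictor with $q$ landmark points outputs a function of $K(x,u_1),\dots,K(x,u_q)$. As in reduced set methods, the $u_j$ may be any vectors in $\mathbb R^d$. We use exact real arithmetic and do not charge for offline computation.

Since $K$ is strictly decreasing in the distance, a kernel value is equivalent to a distance. The landmark point $0$ reveals $|x|^2$, and each further point $u$ then reveals $u\cdot x$. In particular $d+1$ points determine $x$, so the question of interest is dimension-free.

**Fourier and Hermite Expansions.** Let $\mathcal L$ be the complex $L^2$ space of $(t,\omega)\sim\nu\otimes N(0,I_d)$. An integral sign without a measure denotes this expectation. Put $\phi_x=e^{\mathrm i\sqrt t\,\omega\cdot x}$. The map $K_x\mapsto\phi_x$ extends to an isometry, so each $f\in H$ can be written as
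$$f(x)=\int a\,\phi_x,\qquad \|a\|=\|f\|. \tag{1}$$
Conversely, a real function of the form $\int a\phi_x$ has RKHS norm at most $\|a\|$.

For a subspace $U\subseteq\mathbb R^d$, write $x=x_U+x_\perp$. Let $J_k=J_k^U$ be the orthogonal projection of $\mathcal L$ onto Hermite degree $k$ in $\omega_\perp$, with coefficients depending arbitrarily on $(t,\omega_U)$. Put $\Pi_k^U=J_0+\dots+J_k$ and $J_{>2}=I-\Pi_2^U$. For $k=0,1,2$ respectively,
$$J_k\phi_x=\phi_{x_U}e^{-t|x_\perp|^2/2}\times\Big\{1,\quad \mathrm i\sqrt t\,\omega\cdot x_\perp,\quad -\tfrac t2\big((\omega\cdot x_\perp)^2-|x_\perp|^2\big)\Big\}. \tag{2}$$
We use the following standard facts about the Hermite expansion in a standard Gaussian vector [15].

- **(H1)** If $\omega,\omega'$ are jointly Gaussian with cross-covariance $sI$, then $\mathbb E\,g(\omega)\overline{h(\omega')}=\sum_k s^k\langle J_kg,J_kh\rangle$.
- **(H2)** If $p$ is a polynomial of degree at most $k$ and $|e|=1$, then $\|(\omega\cdot e)p\|_2\le2\sqrt{k+1}\,\|p\|_2$ and $\|p\|_4\le3^{k/2}\|p\|_2$.
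- **(H3)** For $U=\{0\}$ and fixed $t$, $\langle J_k\phi_x,J_k\phi_{x'}\rangle=e^{-t(|x|^2+|x'|^2)/2}(t\,x\cdot x')^k/k!$.

Throughout, $\theta$ is uniform on the unit sphere of $\mathbb R^m$, and
$$\kappa_j=\mathbb E\,\theta_1^{2j}=\prod_{l=0}^{j-1}\frac{2l+1}{m+2l}.$$

## 4 Pseudo Landmark Points with a Quadratic Gain

Take the rows of an $m\times d$ standard Gaussian matrix $S$ as landmark points. From $Sx$ we can compute $(S^T\theta)\cdot x$ for every $\theta$, so each $S^T\theta$ is a pseudo landmark point that needs no further access to $x$.

Each $S^T\theta$ is also a standard Gaussian vector. When we average over $\theta$, odd Hermite degrees cause no error, and degree $2j$ contributes variance proportional to $\kappa_j$. Since $\kappa_1=1/m$ and $\kappa_2\le3/m^2$, only degree two prevents an error of order $1/m$. We give two ways to remove it.

### 4.1 One adaptive landmark point for the Gaussian kernel

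The first way is explicit. Let $f=\sum_i\alpha_iK_{x_i}$, $\Omega(s)=\mathbb E\cos(\sqrt s\,\theta_1)$ and $s_i=|S(x-x_i)|^2$. Define
$$\hat f(x)=\sum_i\alpha_i\Big[\big(1-\tfrac12|x-x_i|^2\big)\Omega(s_i)-s_i\Omega'(s_i)\Big]. \tag{3}$$
Given $|x|$ and $Sx$, the only unknown in (3) is the inner product of $x$ with the model-weighted point $\sum_i\alpha_i\Omega(s_i)x_i$. Hence (3) takes $m+2$ kernel evaluations.

**Proposition 1.** *For $K(x,x')=e^{-|x-x'|^2/2}$, $m\ge16$ and every $x$, the estimator (3) is unbiased and has variance at most $3\|f\|^2/(m(m+2))$.*

The proof is in Appendix 7.1. The last landmark point depends on $x$ and is expensive to form, so we next select all the landmark points in advance.

### 4.2 Fixed landmark points for general radial kernels

Normalize $\|a\|=1$ in (1), and assume $m\ge9$. Call a subspace $U$ *regular* if, for every $U'\supseteq U$ with $\dim U'\le\dim U+2$,
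$$\|(\Pi_k^{U'}-\Pi_k^U)a\|^2\le1/m\qquad(k=0,1,2). \tag{4}$$

**Lemma 1.** *Every subspace $U_0$ is contained in a regular subspace of dimension at most $\dim U_0+6m$.*

Fix a regular $U$. From now on the $m$ rows of $S$ are independent standard Gaussian vectors in $U^\perp$. For integrable $G$, define
$$Q_SG=\mathbb E_{t,\omega_U,\theta}\,G(t,\omega_U+S^T\theta),\qquad \Lambda(G)=Q_SG-\int G .$$

**Lemma 2.** *Let $F\subseteq U^\perp$ have dimension at most two. Let $\psi$ be a function of $(t,\omega_U,\omega_F)$ with*
$$|\psi|\le w(t,\omega_U)\,(1+|\omega_F|^2),\qquad w\in\mathcal L. \tag{5}$$
*If $G$ is $(J_ka)(J_k\psi)$ with $k\le2$, or $(J_{>2}a)\psi$, or $(J_{>2}a)(J_{>2}\psi)$, then $\mathbb E|\Lambda(G)|^2\lesssim\|w\|^2/m^2$.*

We apply the lemma to
$$G_x=\sum_{k=0}^2(J_ka)(J_k\phi_x)+(J_{>2}a)\phi_x,\qquad\text{which satisfies}\quad \int G_x=f(x). \tag{6}$$
At a node $(t,\omega_U+S^T\theta)$, the factors involving $a$ can be precomputed. By (2), the other factors depend on $x$ only through $\omega_U\cdot x_U$, $\theta\cdot Sx$ and $|x_\perp|^2$. This gives Algorithm 1.

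> **Algorithm 1: Prediction with pseudo landmark points**
>
> **Training:**
> 1. Select a regular $U$ with $\dim U\le6m$, and draw $S$.
> 2. Take as landmark points the origin, an orthonormal basis of $U$, and the rows of $S$.
> 3. Draw $m^2$ nodes as in Appendix 7.4. Store the values of $J_0a,J_1a,J_2a,J_{>2}a$ at these nodes.
>
> **Prediction on $x$:**
> 1. Obtain $x_U$, $|x_\perp|^2$ and $Sx$ from the landmark points.
> 2. Output the average of $\operatorname{Re}G_x$ over the nodes.

**Theorem 1.** *For every $f\in H$ and $m\ge9$, Algorithm 1 uses at most $7m+1$ landmark points and $O(md+m^2\log m)$ operations per prediction. For every $x\in\mathbb R^d$,*
$$\mathbb E\big(\hat f(x)-f(x)\big)^2\le C\|f\|^2/m^2 .$$

The proofs are in Appendices 7.2–7.4. When $d\ge m\log m$, the pseudo landmark points change the prediction time only by a constant factor, while supplying the Monte Carlo accuracy of $m^2$ terms. This answers the question of [13].

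For kernel SVM, take the median of independent copies. It reproduces the label of any point with $|f(x)|\ge\gamma\|f\|$, with probability $1-\beta$, from $O(\gamma^{-1}\log(2/\beta))$ landmark points.

## 5 The Square-Root Law with a Divide-and-Conquer Framework

Theorem 1 ignores the low-rank structure that makes Nyström approximation effective. Our main theorem shows that the quadratic gain persists on top of any such structure.

**Theorem 2.** *Let $f\in H$, $m\ge9$ and $\eta>0$, and let $V\subseteq H$ be a subspace of dimension at most $m^2$. There is a randomized predictor with $O(m)$ landmark points, all chosen before seeing the test point, such that for every $x\in\mathbb R^d$,*
$$\mathbb E\big(\hat f(x)-f(x)\big)^2\le\frac{C\|f\|^2}{m^2}\big(\operatorname{dist}(K_x,V)+\eta\big)^2 .$$

Neither $C$ nor the number of landmark points depends on $\eta$. If $V$ is spanned by $m^2$ Nyström landmark points, then $\operatorname{dist}(K_x,V)^2$ is the Nyström error in $K(x,x)$.

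**Corollary 1.** *For every distribution $P$, every $f\in H$ and every $\lambda>0$, there is a deterministic predictor with $O(1+\sqrt{d_{\rm eff}(\lambda)})$ landmark points such that*
$$\mathbb E_{x\sim P}\big(\hat f(x)-f(x)\big)^2\le\lambda\|f\|^2 .$$

For kernel ridge regression, the right-hand side is the ridge penalty. With $n$ samples and $\lambda=n^{-1/2}$, the corollary uses $O(n^{1/4})$ landmark points, compared with $O(\sqrt n\log n)$ in [22].

The proof of Theorem 2 has two parts. We first show that, at every scale that matters, points whose features lie near an $m^2$-dimensional space have doubling dimension $O(m)$. We then use $O(m)$ random landmark points to find a cluster center near the test point.

**Selecting the Landmark Points.** Put $\delta(x)=\operatorname{dist}(K_x,V)+\eta$. For a scale $r>0$, define
$$\sigma(r)^2=\int\min(1,tr^2)^2\,\nu(dt),\qquad \xi_{x,r}=r\sqrt t\;\mathbf 1\{tr^2\le1\}\,\phi_x .$$
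When $x$ moves a distance $r$, the vector $\xi_{x,r}$ is the coefficient of the first-order change in $\phi_x$, and $\sigma(r)$ controls the remainder. Given a subspace $W\subseteq\mathcal L$, let
$$\Gamma(x,r)=\sigma(r)+\operatorname{dist}(\xi_{x,r},W).$$

Let $M=C_1m$, where $C_1$ is a sufficiently large absolute integer. An *$r$-crowd* is a set of more than $e^M$ points that lie in a closed ball of radius $r$ and have pairwise distances greater than $r/2$.

**Lemma 3.** *There is a subspace $W$, spanned by at most $m$ vectors $\xi_{z_i,r_i}$, such that for every $r>0$, every $r$-crowd contains a point $x$ with $\Gamma(x,r)\le C_0\,\delta(x)$. Here $C_0$ is an absolute constant.*

Fix this $W$. Let $U_0$ be spanned by the points $z_i$ and by the real and imaginary parts of the vectors $\int a\,\xi_{z_i,r_i}\,\omega\in\mathbb C^d$. For the Gaussian kernel, these vectors are multiples of the gradients $\nabla f(z_i)$. By Lemma 1, there is a regular $U\supseteq U_0$ of dimension at most $9m$.

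**Divide and Conquer Approach.** Define the local cluster radius
$$\rho(x)=\sup\{r>0:\Gamma(x,r)\le C_0\delta(x)\},$$
which may be infinite. Let $T$ be an $N\times d$ standard Gaussian matrix with $N=4M+20$, independent of $S$.

**Lemma 4.** *There are a countable set of centers and a rule that selects a center $c$ from $(T,Tx)$, such that $\mathbb E|x-c|^4\lesssim\rho(x)^4$ for every $x$.*

The local model in each cluster consists of a single bias term. For $\psi\in\mathcal L$, define
$$G[\psi]=\sum_{k=0}^2(J_ka)(J_k\psi)+(J_{>2}a)(J_{>2}\psi),\qquad \tilde f(x)=Q_SG[\phi_x].$$
As in Section 4.2, $\int G[\phi_x]=f(x)$, and $\tilde f(x)$ depends on $x$ only through $x_U$, $|x_\perp|$ and $Sx$.

**Lemma 5.** *For any fixed $x\ne c$,*
$$\mathbb E\big|\tilde f(x)+f(c)-\tilde f(c)-f(x)\big|^2\lesssim\Gamma(x,|x-c|)^2/m^2 .$$

The complete predictor is Algorithm 2. The proofs are in Appendices 7.5–7.8.

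> **Algorithm 2: Divide-and-conquer prediction with $O(m)$ landmark points**
>
> **Training:**
> 1. Construct $W$, $U$ and the centers. Draw $S$ and $T$.
> 2. Take as landmark points the origin, an orthonormal basis of $U$, and the rows of $S$ and $T$.
>
> **Prediction on $x$:**
> 1. Obtain $x_U$, $|x_\perp|^2$, $Sx$ and $Tx$ from the landmark points.
> 2. Select the center $c$ by Lemma 4.
> 3. Output $\operatorname{Re}\big(\tilde f(x)+f(c)-\tilde f(c)\big)$.

Unlike Theorem 1, Theorem 2 bounds only the number of kernel evaluations. We make no claim about the time needed to find $c$ or to evaluate $\tilde f$, and we have not optimized the constants.

## 6 Lower Bounds

We now allow the predictor to be randomized and to choose each landmark point after seeing the earlier kernel values. For $r>0$, let $\beta_k=\int(tr^2)^{k/2}e^{-tr^2/2}\nu(dt)>0$.

**Theorem 3.** *Let $q\ge1$, and let $P$ be uniform on the sphere of radius $r$ in $\mathbb R^{4q}$.*

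*(a) There is an $f$ with $\|f\|\le1$ for which every predictor making $q$ kernel evaluations has mean squared error at least $\beta_2^2/(54q^2)$ under $P$.*

*(b) Suppose the rule that selects the $q$ landmark points does not depend on the model. Then for some $f$ with $\|f\|\le1$, every output rule has mean squared error at least $3\beta_1^2/(16q)$ under $P$.*

*(c) For the Gaussian kernel, there are a distribution on $\mathbb R$ and an $f$ with $\|f\|\le1$ for which every linear combination of $q$ functions $K_{u_j}$ has mean squared error at least $1/(128q)$.*

The proof is in Appendix 7.9. By (a), the order $1/\epsilon$ is optimal for every kernel in our class. Parts (b) and (c) show that neither of the two ideas of [13] achieves it alone.

Part (a) also shows that Corollary 1 is sharp over the whole range of effective dimensions. Take the Gaussian kernel, $r\le1$ and $\lambda=r^4/(150q^2)$. Then $q$ evaluations cannot achieve mean squared error $\lambda$. By (H3), Hermite degrees above one carry trace at most $r^4/2$, so
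$$d_{\rm eff}(\lambda)\le4q+1+\frac{r^4}{2\lambda}\le80q^2 .$$

## 7 Appendix

### 7.1 Proof of Proposition 1

Expanding $\cos(\sqrt b\,\theta\cdot Sh)$ in Hermite polynomials and averaging over $\theta$ gives
$$e^{b|h|^2/2}\,\Omega(b|Sh|^2)=\sum_{j\ge0}b^jR_j(h),\qquad R_0=1 .$$
By (H1) and (H3), terms with different $j$ are uncorrelated, and
$$\mathbb E\,R_j(h)R_j(h')=\kappa_j(h\cdot h')^{2j}/(2j)! .$$
The series is therefore entire in $b$ with values in $L^2$.

Subtract its derivative at $b=1$ from its value there. With $h_i=x-x_i$, the bracket in (3) equals $e^{-|h_i|^2/2}\sum_j(1-j)R_j(h_i)$. Hence $\hat f(x)$ is unbiased, with variance
$$\sum_{j\ge2}(j-1)^2\kappa_jq_{2j},\qquad q_k=\sum_{i,l}\alpha_i\alpha_le^{-(|h_i|^2+|h_l|^2)/2}\frac{(h_i\cdot h_l)^k}{k!}.$$
The $q_k$ are nonnegative and sum to $\|f\|^2$. The sequence $(j-1)^2\kappa_j$ is nonincreasing for $j\ge2$, since this is equivalent to $5j^2-2j\le m(j-1)^2$, which holds for $m\ge16$. Its first term is $3/(m(m+2))$. ∎

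### 7.2 Proof of Lemma 1

If $U\subseteq U'$, the range of $\Pi_k^U$ is contained in that of $\Pi_k^{U'}$. Thus the energy $\sum_{k=0}^2\|\Pi_k^Ua\|^2\in[0,3]$ is nondecreasing in $U$. If (4) fails, replacing $U$ by $U'$ increases the energy by more than $1/m$. Starting from $U_0$, this happens at most $3m$ times, and each step adds at most two dimensions. ∎

### 7.3 Proof of Lemma 2

For $k\le2$, the function $J_k\psi$ is a polynomial in $\omega_F$ whose coefficients are bounded by $Cw$. So $J_k\psi$ and $J_{>2}\psi$ satisfy (5) with $Cw$ in place of $w$. In particular, the last choice of $G$ reduces to the preceding one.

Let $g(\omega_\perp)=\mathbb E_{t,\omega_U}G$. By Cauchy–Schwarz,
$$|g|\lesssim\|w\|(1+|\omega_F|^2)\,b(\omega_\perp)\quad\text{for some } b \text{ with }\|b\|_2\le1. \tag{7}$$
Testing against polynomials of degree $k$ and using (H2) gives $\|J_kg\|\lesssim(k+1)\|w\|$.

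The vectors $S^T\theta$ and $S^T\theta'$ have cross-covariance $(\theta\cdot\theta')I$ on $U^\perp$. If $g\in L^2$, then (H1) gives
$$\mathbb E|\Lambda(G)|^2=\sum_{j\ge1}\kappa_j\|J_{2j}g\|^2 .$$
For $j\ge2$, the ratio $\kappa_j/\kappa_2$ is nonincreasing in $m$, and at $m=9$ it telescopes to $O(j^{-4})$. Therefore
$$\mathbb E|\Lambda(G)|^2\le\|J_2g\|^2/m+C\|w\|^2/m^2. \tag{8}$$
For general $g$, apply (8) to $g\mathbf 1\{|g|\le n\}$, which also satisfies (7). As $n\to\infty$, the degree-two components converge by dominated convergence, and the errors $\Lambda$ converge in $L^1$. Fatou's lemma gives (8) again.

It remains to prove $\|J_2g\|\lesssim\|w\|/\sqrt m$. Let $U'=U\oplus F$, and let $p(\omega_\perp)$ have Hermite degree two and norm one. By (H2), both $\|\psi p\|$ and $\|(J_2\psi)p\|$ are $O(\|w\|)$.

*Case $G=(J_{>2}a)\psi$.* The product $\psi p$ lies in the range of $\Pi_2^{U'}$. Hence, by (4),
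$$\Big|\int Gp\Big|\le\|(\Pi_2^{U'}-\Pi_2^U)a\|\,\|\psi p\|\lesssim\|w\|/\sqrt m .$$

*Case $k=0$.* Here $g$ is constant.

*Case $k=1$.* Write $J_1\psi=\sum_l\psi_l(t,\omega_U)\,\omega\cdot e_l$, where $\{e_l\}$ is an orthonormal basis of $F$ and $|\psi_l|\lesssim w$. Then
$$g=\sum_l(\omega\cdot e_l)(\omega\cdot v_l),\qquad v_l=\int a\,\psi_l\,\omega_\perp .$$
For a real unit vector $e\perp U$, the function $\psi_l\,\omega\cdot e$ lies in the range of $\Pi_0^{U+\mathbb Re}-\Pi_0^U$. By (4), $|e\cdot v_l|\lesssim\|w\|/\sqrt m$. So the real and imaginary parts of $v_l$ have norm $O(\|w\|/\sqrt m)$, and the same bound holds for $\|g\|$.

*Case $k=2$.* Write $J_2a=a_{20}+a_{11}+a_{02}$, where $a_{jl}$ has Hermite degree $j$ in $\omega_F$ and degree $l$ in the coordinates orthogonal to $U'$. The product $a_{02}J_2\psi$ has Hermite degree exactly four, so it is orthogonal to $p$. The terms $a_{20}$ and $a_{11}$ are orthogonal components of $(\Pi_1^{U'}-\Pi_1^U)a$. Hence $|\int Gp|\le\|(J_2\psi)p\|/\sqrt m\lesssim\|w\|/\sqrt m$. ∎

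### 7.4 Proof of Theorem 1

Apply Lemma 2 with $\psi=\phi_x$, $w=1$ and $F=\operatorname{span}(x_\perp)$. This gives $\mathbb E|Q_SG_x-f(x)|^2\lesssim m^{-2}$. Applying (H2) for each fixed $(t,\omega_U)$ also gives $\mathbb E\,Q_S|G_x|^2=\int|G_x|^2\lesssim1$.

Fix $S$ and write $\theta=v/|v|$ with $v\sim N(0,I_m)$. Then $Q_SG_x=\mathbb E\,\Phi(t,\zeta)$ for a function $\Phi$ of $t$ and the standard Gaussian vector $\zeta=(\omega_U,v)\in\mathbb R^n$, where $9\le n\le7m$. It suffices to estimate this mean without bias from $p=m^2$ nodes, with variance $O(\mathbb E|\Phi|^2/p)$.

*The nodes.* Draw independent standard Gaussians $g_1,\dots,g_{p+n-1}$, and let $h_j=(g_j,\dots,g_{j+n-1})$. Independently draw a Haar orthogonal matrix $O$, signs $\varepsilon_j$, radii $R_j\sim\chi_n$ and scales $t_j\sim\nu$. Put
$$\zeta_j=\varepsilon_jR_j\,Oh_j/|h_j| .$$
Each $(t_j,\zeta_j)$ has the required law, and two nodes with $|j-l|\ge n$ are independent.

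*The variance.* Let $0<|j-l|<n$, and let $s$ be the cosine of the angle between $h_j$ and $h_l$. The function $e\mapsto\mathbb E\,\Phi(t,\varepsilon Re)$ on the unit sphere is even. Let $\Phi_k$ be its spherical harmonic components. By the Funk–Hecke formula [2], the covariance of the two sampled values is
$$\sum_{k\ge2}\|\Phi_k\|^2\,\mathbb E P_k(s),$$
where $P_k$ is the Gegenbauer polynomial normalized by $P_k(1)=1$.

Laplace's formula [2] states that $P_k(s)=\mathbb E(s+\mathrm i\sqrt{1-s^2}\,u)^k$, where $u$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Thus $|P_k(s)|\le s^2+1/(n-1)$ for $k\ge2$.

Since $\mathbb E(h_j\cdot h_l)^2=n$ and $\Pr(|h_j|^2<n/2)\le8/n$, we have $\mathbb Es^2\le20/n$. Each such covariance is therefore $O(\mathbb E|\Phi|^2/n)$. There are at most $2np$ such ordered pairs, which proves the variance bound.

*The time.* The landmark distances cost $O(md)$. We then need the inner products of all the $\zeta_j$ with $(x_U,0)$ and with $(0,Sx)$. For each of these two vectors, this takes one multiplication by $O^T$ and one convolution, at cost $O(n^2+p\log p)$. Each value of $G_x$ then takes $O(1)$ arithmetic operations and exponentials. ∎

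### 7.5 Proof of Lemma 3

We identify $V$ with the complex span of its image in $\mathcal L$. Since $\mathbb E_\omega|\phi_x-\phi_{x'}|^2\le t|x-x'|^2$,
$$\|\xi_{x,r}-\xi_{x',r}\|\le\sigma(r)\,|x-x'|/r. \tag{9}$$
For an $r$-crowd $X$, which is necessarily finite, let $\delta_X=\max_{x\in X}\delta(x)$.

**Step 1: a subgaussian distribution on each crowd.** We construct a point $z$ and a random vector $h$ with $z+rh\in X$ such that
$$|h|\le2,\qquad\Pr(|h|>\tfrac14)\ge\tfrac12,\qquad\mathbb E\,e^{v\cdot h}\le e^{2|v|^2/M}\ \text{ for all }v. \tag{10}$$

Translate and rescale so that $r=1$ and $X$ lies in the unit ball. Put $\tau=M/8$, and let $z$ maximize
$$\sum_{x\in X}e^{2\tau z\cdot x-\tau|z|^2}.$$
Draw $x\in X$ with probability proportional to $e^{2\tau z\cdot x}$, and set $h=x-z$. Comparing $z$ with $z+v/(2\tau)$ gives the last inequality in (10).

That inequality implies $\mathbb Eh=0$, so $|z|\le1$ and $|h|\le2$. Each point has probability at most $e^{4\tau}/|X|\le e^{-M/2}\le1/2$. At most one point has $|h|\le1/4$, so (10) holds.

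For an independent copy $h'$, (10) gives
$$\mathbb E|h|^2\ge\tfrac1{32},\qquad\mathbb E\,hh^T\preceq\tfrac4MI,\qquad\mathbb E(h\cdot h')^4\lesssim M^{-2}. \tag{11}$$
Fix such a pair $(z,h)$ for every $r$ and every $r$-crowd.

**Step 2: $\sigma(r)\lesssim\delta_X$.** Consider the contraction of $\mathcal L$ that multiplies by $\phi_{-z}$ and then projects onto Hermite degrees at least two in $\omega$. Let $\zeta_h$ and $V_1$ be the images of $\phi_{z+rh}$ and $V$. Then $\operatorname{dist}(\zeta_h,V_1)\le\delta_X$.

We use (H3), Cauchy–Schwarz, and the bound $1-e^{-s}(1+s)\gtrsim\min(1,s)^2$. For $|h|,|h'|>1/4$ they give
$$\|\zeta_h\|\gtrsim\sigma(r)>0,\qquad|\langle\zeta_h,\zeta_{h'}\rangle|\le\frac{(h\cdot h')^2}{|h|^2|h'|^2}\,\|\zeta_h\|\|\zeta_{h'}\| .$$
Let $\hat\zeta_h=\zeta_h/\|\zeta_h\|$ and $A=\mathbb E\big[\mathbf 1\{|h|>1/4\}\,\hat\zeta_h\hat\zeta_h^*\big]$. Then $\operatorname{tr}A\ge1/2$, and $\|A\|_F\lesssim1/M$ by (11).

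The projection $P_1$ onto $V_1$ has $\|P_1\|_F\le m$. For large $C_1$, it follows that $\operatorname{tr}(P_1A)\le1/4$. Some $h$ with $|h|>1/4$ therefore has $\|P_1\hat\zeta_h\|^2\le1/2$. For this $h$,
$$\delta_X\ge\|\zeta_h\|/\sqrt2\gtrsim\sigma(r).$$

**Step 3: choosing $W$.** Associate with each crowd the vector $b=\xi_{z,r}/\delta_X$, which has norm at most $1/\eta$. We find $W$ such that $\operatorname{dist}(b,W)\lesssim1$ for all these vectors.

If they span a space of dimension at most $m$, take $W$ to be their span. Otherwise, choose $b_1,\dots,b_m$ among them whose parallelepiped has at least half the supremal volume, and let $W$ be their span. Let $\Delta$ be the smallest distance from one $b_i$ to the span of the others. Exchanging that $b_i$ for any $b$ shows that $\operatorname{dist}(b,W)\le2\Delta$. It remains to prove $\Delta\lesssim1$.

Let $(z_i,r_i,h_i,\delta_i)$ be the data of $b_i$. Let $Z=\operatorname{span}(z_1,\dots,z_m)$, and split $h_i=h_i^Z+h_i^\perp$ along $Z$ and $Z^\perp$. By (2),
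$$J_1^Z\phi_{z_i+r_ih_i}=\mathrm i\,r_i\sqrt t\,(\omega\cdot h_i^\perp)\,\phi_{z_i+r_ih_i^Z}\,e^{-tr_i^2|h_i^\perp|^2/2}.$$
Compare this with $\mathrm i\,\xi_{z_i,r_i}(\omega\cdot h_i^\perp)$. For fixed $t$, the difference has $L^2(\omega)$ norm at most $8tr_i^2$ if $tr_i^2\le1$, and at most one otherwise. Its norm in $\mathcal L$ is thus at most $8\sigma(r_i)\lesssim\delta_i$.

Identify the range of $J_1^Z$ with $L^2(t,\omega_Z)\otimes Z^\perp$. We have shown that
$$\operatorname{dist}(b_i\otimes h_i^\perp,\ J_1^ZV)\lesssim1. \tag{12}$$

Define $L:L^2(t,\omega_Z)\to\mathbb C^m$ by $Lb_i=e_i$, with $L=0$ on the orthogonal complement of $W$. Its rows form the dual basis of the $b_i$, so $\|L\|_F^2\le m/\Delta^2$. Hence there is an orthogonal projection $P_2$ on $\mathbb C^m$, of rank at least $m/2$, with $\|P_2L\|^2\le2/\Delta^2$.

Applying $P_2L\otimes I$ to (12) gives a subspace $V_2$ of dimension at most $m^2$ with
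$$\sum_i\mathbb E\operatorname{dist}(P_2e_i\otimes h_i^\perp,\ V_2)^2\lesssim m/\Delta^2. \tag{13}$$

To bound the left side from below, let
$$B=\sum_iP_2e_ie_i^*P_2\otimes\mathbb E\,h_i^\perp(h_i^\perp)^T .$$
For $M\ge1024m$, (11) gives
$$\|B\|\le\frac4M,\qquad \operatorname{tr}B\ge\frac m2\Big(\frac1{32}-\frac{4m}M\Big)\ge\frac m{128}.$$
The left side of (13) is at least $\operatorname{tr}B-m^2\|B\|\ge m/256$. Hence $\Delta\lesssim1$.

**Conclusion.** Steps 2 and 3 give $\Gamma(z,r)\lesssim\delta_X$ for every crowd. Take $x\in X$ with $\delta(x)=\delta_X$. Since $|x-z|\le2r$, (9) gives $\Gamma(x,r)\le3\Gamma(z,r)\lesssim\delta(x)$. ∎

### 7.6 Proof of Lemma 4

We have $\Gamma(x,r)\le2\big(\int\min(1,tr^2)\,\nu(dt)\big)^{1/2}$, which tends to zero with $r$. Since $\delta\ge\eta$, there is an $r_0>0$ with $\rho\ge r_0$ everywhere. In this proof, $r_l$ denotes $2^lr_0$ for $l\ge0$.

*The centers.* Let $Y_l$ be a maximal subset of $\{\rho<r_l\}$ with pairwise distances greater than $r_l$. The centers are the points of the sets $Y_l$.

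By Lemma 3, the set $\{\rho<R\}$ contains no $R$-crowd. Its intersection with any ball of radius $R$ is therefore covered by at most $e^M$ balls of radius $R/2$. Iterating from $R=2^{j+1}r_l$ down to $R=r_l$ gives, for all $x$ and $j\ge0$,
$$|Y_l\cap B(x,2^{j+1}r_l)|\le e^{M(j+2)}. \tag{14}$$

*The rule.* Give each pair $(l,y)$ with $y\in Y_l$ the score
$$r_l+\frac{|T(x-y)|^2}{Nr_l}.$$
In a fixed enumeration, select the first pair whose score is at most twice the infimum, and output $c=y$. If there are no pairs, then $\rho\equiv\infty$ and we output $0$.

*The analysis.* Suppose $\rho(x)<\infty$. Let $r_*$ be the smallest $r_l$ exceeding $\rho(x)$, so that $r_*\le2\rho(x)$. Some center at this level is within distance $r_*$ of $x$, and its score is at most $r_*(1+\chi_N^2/N)$. For $u\ge e^2$, the selected score therefore exceeds $ur_*$ with probability $O(u^{-10})$.

Now consider a pair with $|x-y|>u^2r_*$. Its score can be at most $ur_*$ only if $r_l\le ur_*$. In that case, define $j\ge0$ by $2^jr_l<|x-y|\le2^{j+1}r_l$. A score of at most $ur_*$ forces
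$$\frac{|T(x-y)|^2}{N|x-y|^2}\le\frac{r_l\,ur_*}{|x-y|^2}\le\frac{2^{-j}}u .$$
We use the standard bound $\Pr(\chi_N^2\le sN)\le(es)^{N/2}$. By (14) and $N/2=2M+10$, the probability that some pair with given $(l,j)$ has such a score is at most
$$e^{M(j+2)}\big(e\,2^{-j}/u\big)^{N/2}\lesssim u^{-10}\,2^{-j}.$$
Only indices with $2^{j+1}>u^2r_*/r_l$ occur. The sum of $2^{-j}$ over all relevant $(l,j)$ is thus at most
$$\sum_{l:\ r_l\le ur_*}\frac{4r_l}{u^2r_*}\le\frac8u .$$
Hence $\Pr(|x-c|>u^2r_*)\lesssim u^{-10}$. Integrating gives $\mathbb E|x-c|^4\lesssim r_*^4\lesssim\rho(x)^4$. ∎

### 7.7 Proof of Lemma 5

The error equals $\Lambda(G[\phi_x-\phi_c])$. Put $h=x-c$, $r=|h|$, $\chi=\mathbf 1\{tr^2\le1\}$ and $F=\operatorname{span}(x_\perp,c_\perp)$. Let $v$ be the projection of $\xi_{x_U,r}$ onto $W$. Since $z_i\in U$, every element of $W$ is a function of $(t,\omega_U)$ alone. Define
$$\psi_0=\mathrm i\chi\sqrt t\,\phi_{x_U}\,\omega\cdot h_U,\qquad\psi_1=\mathrm i\,v\,(\omega\cdot h_\perp)/r .$$

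Neither function contributes any error. First, $G[\psi_0]=(J_0a)\psi_0$ does not depend on $\omega_\perp$. Second, the average of $G[\psi_1]=(J_1a)\psi_1$ over $(t,\omega_U)$ is
$$\frac{\mathrm i}{r}(\omega\cdot h_\perp)(\omega\cdot g),\qquad g=\int a\,v\,\omega_\perp ,$$
and $g=0$ by the definition of $U_0$.

The remainder $\phi_x-\phi_c-\psi_0-\psi_1$ is the sum of four terms:
$$(1-\chi)(\phi_x-\phi_c),\qquad \chi\phi_x\big(1-e^{-\mathrm i\sqrt t\,\omega\cdot h}-\mathrm i\sqrt t\,\omega\cdot h\big),$$
$$\mathrm i\chi\sqrt t\,(\omega\cdot h)(\phi_x-\phi_{x_U}),\qquad \mathrm i(\xi_{x_U,r}-v)(\omega\cdot h_\perp)/r .$$
Let $D=|\omega\cdot h_U|/r$. It is independent of $t$, has bounded moments, and satisfies $|\omega\cdot h|\le r(D+|\omega_F|)$. Up to absolute constants, the four terms satisfy (5) with $w$ equal to
$$1-\chi,\qquad\chi tr^2(1+D^2),\qquad\chi r\sqrt t\,\min(1,\sqrt t|x_\perp|)(1+D),\qquad|\xi_{x_U,r}-v| .$$

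The first two have norm $O(\sigma(r))$. The third has norm $O(A)$, where
$$A^2=\int\chi\,tr^2\min(1,t|x_\perp|^2)\,\nu(dt).$$
Since $W$ lies in the range of $J_0$,
$$\operatorname{dist}(\xi_{x,r},W)^2\ge\|\xi_{x,r}-J_0\xi_{x,r}\|^2=\int\chi\,tr^2\big(1-e^{-t|x_\perp|^2}\big)\nu(dt)\ge A^2/2 .$$
Finally, $\|\xi_{x,r}-\xi_{x_U,r}\|^2\le2A^2$, so the fourth has norm at most $\operatorname{dist}(\xi_{x,r},W)+\sqrt2A$.

All four norms are therefore $O(\Gamma(x,r))$, and Lemma 2 completes the proof. ∎

### 7.8 Proof of Theorem 2 and Corollary 1

Algorithm 2 uses at most $1+9m+m+N=O(m)$ landmark points.

We first compare $\Gamma$ at different scales. For $u>0$, the function $\xi_{x,ur}-u\xi_{x,r}$ is nonzero only where exactly one of $tr^2\le1$ and $tu^2r^2\le1$ holds. There, its modulus is
$$ur\sqrt t\le\max(1,u^2)\min(1,tr^2).$$
Also $\sigma(ur)\le\max(1,u^2)\sigma(r)$. Consequently,
$$\Gamma(x,ur)\le2\max(1,u^2)\,\Gamma(x,r).$$

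If $\rho(x)$ is finite, apply this at some $r\ge\rho(x)/2$ with $\Gamma(x,r)\le C_0\delta(x)$. If it is infinite, apply it at arbitrarily large such $r$. In both cases, for all $s>0$,
$$\Gamma(x,s)\lesssim\delta(x)\max\big(1,s^2/\rho(x)^2\big).$$

The center $c$ is independent of $S$, and the error is zero when $c=x$. Conditioning on $c$ and using Lemmas 5 and 4,
$$\mathbb E(\hat f(x)-f(x))^2\lesssim\frac{\delta(x)^2}{m^2}\,\mathbb E\max\Big(1,\frac{|x-c|^4}{\rho(x)^4}\Big)\lesssim\frac{\delta(x)^2}{m^2}.$$
Rescaling by $\|f\|$ proves Theorem 2.

For the corollary, let $V$ be spanned by the top $m^2$ eigenvectors of $\mathbb E_PK_x\otimes K_x$, and take $\eta^2=\lambda$. At most $2d_{\rm eff}(\lambda)$ eigenvalues exceed $\lambda$. If $m^2\ge2d_{\rm eff}(\lambda)$, then
$$\mathbb E_P\operatorname{dist}(K_x,V)^2=\sum_{j>m^2}\mu_j\le2\lambda\,d_{\rm eff}(\lambda).$$
The mean squared error is thus $O\big(\lambda\|f\|^2(1+d_{\rm eff}(\lambda))/m^2\big)$. Take $m$ to be a large constant multiple of $1+\sqrt{d_{\rm eff}(\lambda)}$, and fix $S$ and $T$ by Fubini's theorem. ∎

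### 7.9 Proof of Theorem 3

For (a) and (b), fix the internal randomness of the predictor and write $x=ru$ with $|u|=1$. Each kernel evaluation reveals at most one linear functional of $u$. By giving the predictor extra information if necessary, we may assume that it learns $q$ adaptively chosen orthonormal coordinates.

By induction and rotation invariance, the conditional law of $u$ is that of $u_0+\varrho v$. Here $u_0$ and $\varrho$ are known, and $v$ is uniform on the unit sphere of a known subspace $L$ of dimension $n=3q$. Revealing one of $k$ remaining coordinates multiplies the expected squared residual norm by $(k-1)/k$. Hence $\mathbb E\varrho^2=3/4$.

**(a)** Let $A$ be diagonal, with $2q$ entries equal to $1/\sqrt{4q}$ and $2q$ entries equal to $-1/\sqrt{4q}$. The function $a=-\omega^TA\omega/\sqrt2$ has norm one, and (1) gives $f(ru)=\beta_2\,u^TAu/\sqrt2$.

Let $A_L$ be the compression of $A$ to $L$. The parts of $u^TAu$ that are even and odd in $v$ are uncorrelated. Its conditional variance is therefore at least
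$$\varrho^4\operatorname{Var}(v^TA_Lv)=\frac{2\varrho^4}{n(n+2)}\Big\|A_L-\frac{\operatorname{tr}A_L}nI\Big\|_F^2 .$$
The subspace $L$ meets each eigenspace of $A$ in dimension at least $q$. So $A_L$ has each eigenvalue $\pm1/\sqrt{4q}$ with multiplicity at least $q$, and the squared Frobenius norm above is at least $1/2$.

Since $\mathbb E\varrho^4\ge9/16$ and $n(n+2)\le15q^2$, the expected conditional variance of $f(x)$ is at least $\beta_2^2/(54q^2)$. No output rule has smaller mean squared error.

**(b)** The unit-norm functions $a_j=-\mathrm i\,\omega_j$ give $f_j(ru)=\beta_1u_j$ for $j=1,\dots,4q$. The observations are the same for all $j$, and the conditional variances of the $u_j$ sum to $\varrho^2$. After averaging over the observations and the internal randomness, some $f_j$ has expected conditional variance at least $3\beta_1^2/(16q)$.

**(c)** Let $n=4q$, and take the uniform distribution on the points $z_i=10i$ for $i=1,\dots,n$. Put
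$$f=(2n)^{-1/2}\sum_i(-1)^iK_{z_i}.$$
The off-diagonal row sums of the kernel matrix are less than $1/2$. Hence $\|f\|\le1$, and the values $f(z_i)$ alternate in sign and satisfy $f(z_i)^2\ge1/(8n)$.

A linear combination of $q$ functions $K_{u_j}$ is $e^{-x^2/2}$ times a combination of at most $q$ real exponentials. By Rolle's theorem, it either vanishes identically or has at most $q-1$ real zeros. It therefore matches the sign of $f$ at both points of at most $q-1$ of the $2q$ pairs $(z_{2i-1},z_{2i})$. At least $q$ points have squared error at least $1/(8n)$, so the mean squared error is at least $q/(8n^2)=1/(128q)$. ∎
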